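# 木状被覆の詰込み問題に対する近似アルゴリズム

Claude

*Autonomous unpublished manuscript*

概要：木状被覆を辺素に詰め込む問題を扱う。双方向LP緩和の値が $\tau$ ならば、$\lfloor\tau/2\rfloor$ 個の辺素な木状被覆を多項式時間で構成できる。また、根を共有する $k$ 個の辺素な木状被覆が存在するとき、各辺を高々2回使い、総コストが最適値の2倍以下である $k$ 個の木状被覆を多項式時間で求める。

# How to trim $k$ trees at once: Packing tree covers within a factor of 2

**Abstract:** A *tree cover* of a graph is a tree whose vertices meet every edge. Fujito showed that the bidirected relaxation for a cheapest tree cover has integrality gap 2. We ask whether the same relaxation controls the number of edge-disjoint tree covers, as rooted cuts control the number of disjoint arborescences. It does, and the loss is again 2. Suppose the edges can be fractionally oriented so that at least $\tau$ units enter every vertex set that avoids the root and spans an edge. Then $\lfloor\tau/2\rfloor$ edge-disjoint tree covers can be found in polynomial time. The constant $1/2$ is best possible, and the theorem extends to trees with no prescribed root.

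We also treat edge costs. Whenever $k$ edge-disjoint tree covers through a given root exist, we find $k$ tree covers through that root which use each edge at most twice and cost at most twice the optimum. As applications, we pack half the maximum number of Steiner trees, rounded down, in quasi-bipartite graphs, and we show that every $4k$-connected line graph has $k$ disjoint connected dominating sets.

## 1 Introduction

Let $G=(V,E)$ be a connected loopless graph with nonnegative edge costs $l_e$. Parallel edges are allowed and are listed one by one in the input. A *tree cover* is a subtree of $G$ that contains an end of every edge, and an *$r$-tree cover* is one that contains the vertex $r$. We assume that no single vertex meets all edges, so that every tree cover has an edge.

Finding one cheap tree cover is well understood. Savage's depth-first search method [21] gives ratio 2 for unit costs. Arkin, Halldórsson and Hassin [1] posed the weighted problem and obtained 3.55, which was lowered to 3 in [9, 15]. Fujito [10] reached 2 by trimming leaves from a minimum spanning tree. A smaller constant would carry over to vertex cover. That is impossible under the Unique Games Conjecture [14] and, according to the recent preprint [20], unless $P=NP$.

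The analysis in [10] packs cuts, and it yields an approximate version of Fulkerson's theorem on packing rooted cuts [11]. Fulkerson's theorem has a companion in which cuts and trees exchange roles. Edmonds [7] proved that the maximum number of arc-disjoint spanning arborescences with a given root equals the size of a smallest rooted cut. *Does Edmonds' theorem also have a version for tree covers, with the same loss of 2?* We have not found this question in the literature. A *fractional* packing with loss 2 follows from [10] by duality [3], but it does not provide edge-disjoint trees.

The closest integral results concern Steiner trees. Kriesell [16] conjectured that $2k$-edge-connected terminals are spanned by $k$ edge-disjoint trees. DeVos, McDonald and Pivotto [5] proved this with $5k+4$ in place of $2k$. Frank, Király and Kriesell [8] proved it with $3k$ for *quasi-bipartite* graphs, in which the non-terminals are independent.

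One may round a fractional solution of value $\tau$ to a vertex cover, as in [9, 15], and then apply [8]. This gives $\lfloor\tau/6\rfloor$ tree covers, and even Kriesell's conjecture would improve that argument only to $\lfloor\tau/4\rfloor$. In line graphs, tree covers become connected dominating sets, and the same route needs connectivity about $6k$ to produce $k$ disjoint ones; see the proof of [17, Theorem 9.1]. Hasunuma [13] showed that $4k-2$ suffices for line graphs of regular graphs. For arbitrary graphs no bound in terms of $k$ alone exists [4].

In this paper we answer the question affirmatively.

* **Packing.** A fractional solution of value $\tau$ yields $\lfloor\tau/2\rfloor$ edge-disjoint tree covers, with or without a prescribed root (Theorem 10).
* **Costs.** For $k$ edge-disjoint $r$-tree covers of minimum total cost, we obtain cost ratio 2 while using each edge at most twice (Theorem 11). The case $k=1$ is the bound of [10].
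* **Applications.** If a quasi-bipartite graph has $\nu$ edge-disjoint Steiner trees, we find $\lfloor\nu/2\rfloor$, where [8] guarantees $\lfloor\nu/3\rfloor$. For line graphs, connectivity $4k$ suffices, which is optimal up to an additive constant (Corollaries 12 and 13).

Proposition 14 shows that the constant $1/2$ is best possible, and that reusing edges is unavoidable unless $P=NP$.

### 1.1 Bidirected Formulation with Capacities

Let $\vec E$ contain two opposite arcs for each edge. For $S\subseteq V$, write $\delta^-(S)$ for the arcs entering $S$ and $E[S]$ for the edges inside $S$. Write $\delta(u)$ for the edges at a vertex $u$. A vector evaluated on a set means the sum of its entries there. Following [10], call $S$ *dependent* if $E[S]\ne\emptyset$.

For $x\in\mathbb R_+^{\vec E}$, the *load* $\bar x_e$ is the sum of $x$ over the two arcs of $e$. We write $\bar x(u,v)$ for the total load of the edges joining $u$ and $v$. Adding capacities to the relaxation of [10] gives

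$$
(\mathrm P_\tau)\qquad
\begin{array}{lll}
\min & l^T\bar x\\
\text{subject to:} & x(\delta^-(S))\ge\tau & \text{for all dependent } S\subseteq V-\{r\},\\
& \bar x\le 1,\quad x\ge0 .
\end{array}
$$

To dispense with the root, we let it be fractional. A *$\tau$-orientation* is a pair $(x,\gamma)\in\mathbb R_+^{\vec E}\times\mathbb R_+^V$ such that $\bar x\le1$, $\gamma(V)=\tau$, and

$$\rho(S):=x(\delta^-(S))+\gamma(S)\ge\tau\qquad\text{for all dependent }S\subseteq V .$$

It is *rooted at $r$* if $\gamma_r=\tau$, in which case the constraints are those of $(\mathrm P_\tau)$. Any $\nu$ edge-disjoint tree covers give a $\nu$-orientation: direct each tree away from one of its vertices, and let $\gamma$ count these roots. The constraints can be separated by minimum cut computations, so both relaxations are solvable in polynomial time.

Put $y_v=\rho(\{v\})$. Counting arcs by their heads gives

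$$\rho(S)=y(S)-\bar x(E[S]).\tag{1}$$

In particular, adjacent vertices $u,v$ satisfy

$$y_u+y_v\ge\tau+\bar x(u,v).\tag{2}$$

### 1.2 Trimming a Tree vs. Trimming a Basis

In a $2k$-orientation, the vertices with $y_v\ge k$ form a vertex cover. We put these vertices in all $k$ trees, and we give every other vertex $u$ a *quota* $m_u$, the number of trees in which it lies. Once the quotas are fixed, a basis of a suitable matroid takes over the role of the spanning tree in [10].

Such a basis splits into trees if no vertex with quota below $k$ has more outgoing than incoming arcs. To arrange this, we reverse at most half of each arc leaving a vertex outside the cover. This does not cost a second factor of 2. A dependent set receives $2k$ and needs only $k$. A single vertex $v$ of the cover may have little to spare, but then by (2) its neighbors already receive nearly $k$ and need little reversal.

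Costs require one more idea. We round some quotas up by buying cheap edges, and we recover the expense by trimming leaves. Rounding a fractional matroid basis under degree constraints was used earlier for Steiner tree packing in [5].

We rely on three known results.

**(A) Matroids** [6, 22]. Let $f$ be a nonnegative, nondecreasing integer function on the nonempty subsets of $E$ that is submodular on intersecting pairs. Then $\{z\in[0,1]^E: z(J)\le f(J)\text{ for all }J\ne\emptyset\}$ is the independent set polytope of a matroid. The intersection of two matroid base polytopes is the convex hull of the common bases, and a cheapest common basis can be found in polynomial time.

**(B) Orientations** [12, 22]. Let $w\in\mathbb R_+^E$ and $t\in\mathbb R_+^V$ satisfy $w(E)=t(V)$ and $w(E[S])\le t(S)$ for all $S$. Then a flow computation gives $x\ge0$ with $\bar x=w$ and $x(\delta^-(v))=t_v$ for all $v$. If $w$ and $t$ are integral, so is $x$.

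**(C) Arborescences** (Bang-Jensen, Frank and Jackson [2]). In a digraph with root $r$, let $\lambda(r,v)$ be the maximum number of arc-disjoint paths from $r$ to $v$. Suppose $\lambda(r,v)\ge k$ for every $v\neq r$ whose out-degree exceeds its in-degree. Then there are $k$ arc-disjoint arborescences rooted at $r$, not necessarily spanning, such that each $v\ne r$ lies in at least $\min\{k,\lambda(r,v)\}$ of them. They can be constructed in time polynomial in the number of arcs.

## 2 Algorithm

Fix an integer $k\ge1$ and a vertex cover $H$. Call the vertices of $H$ *heavy* and those of $L=V-H$ *light*. Since $L$ is independent, the sets $\delta(u)$ for $u\in L$ are disjoint. Fix integer quotas with $m_v=k$ on $H$ and $1\le m_u\le k$ on $L$.

A *fractional basis* is a vector $z\in[0,1]^E$ with $z(E)=m(V)-k$ and

$$z(E[S])\le m(S)-k\qquad\text{for all $S$ meeting }H .\tag{3}$$

A *basis* is an edge set whose incidence vector is a fractional basis. Apply (A) to $f(J)=m(V(J))-k$, where $V(J)$ is the set of ends of $J$. It shows that the fractional bases, if any exist, form the base polytope of a matroid. Constraints (3) can be tested by submodular minimization.

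Call a basis $F$ *balanced* if $\deg_F(u)\le2m_u$ whenever $m_u<k$.

**Lemma 1.** *A balanced basis contains $k$ edge-disjoint trees such that each vertex $v$ lies in exactly $m_v$ of them. In particular, each tree contains $H$.*

*Proof.* Choose $r\in H$. By (3) and (B), the basis $F$ has an orientation with in-degree $0$ at $r$ and in-degree $m_v$ at every other vertex $v$.

A set $S\subseteq V-\{r\}$ is entered by $m(S)-|F\cap E[S]|$ arcs. This number is at least $k$ if $S$ meets $H$, and it equals $m(S)$ otherwise. Hence $\lambda(r,v)=m_v$ for all $v\ne r$. By balance, a vertex whose out-degree exceeds its in-degree has quota $k$, so (C) applies. No $v\ne r$ can lie in more arborescences than its in-degree $m_v$. □

For a light vertex $u$, let $p_u$ be the $m_u$-th smallest cost in $\delta(u)$. Simply deleting a leaf edge at $u$ may save much less than $p_u$. The procedure of Fig. 1 therefore passes that edge to another tree.

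> TRIM($u$)
> 1. Among the trees containing $u$, let $T$ be one whose cheapest edge at $u$ is most expensive.
> 2. Let $T'$ be a tree in which $u$ is a leaf, with leaf edge $e$. Remove $u$ and $e$ from $T'$.
> 3. If $T\ne T'$, add $e$ to $T$, and delete the other edge at $u$ on the resulting cycle.

Figure 1: Trimming a light vertex

**Lemma 2.** *Consider $k$ edge-disjoint trees containing $H$. Suppose a light vertex $u$ lies in exactly $m_u$ of them, with total degree less than $2m_u$. Then* TRIM($u$) *leaves $k$ edge-disjoint trees containing $H$, changes no edge outside $\delta(u)$, and lowers the total cost by at least $p_u$.*

*Proof.* The degree bound ensures that $T'$ exists. The cheapest edges at $u$ in the $m_u$ trees are distinct, so every edge of $T$ at $u$ costs at least $p_u$. The other end of $e$ is heavy and hence lies in $T$, so Step 3 is well defined. In either case, the union of the trees loses exactly one edge, and it is an edge of $T$ at $u$. □

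We next prepare the fractional solution. Call a $\tau$-orientation *reduced* if $\bar x(u,v)\le y_u$ for all $u,v$ with $y_u<\tau/2$. Call a solution of $(\mathrm P_\tau)$ *minimal* if no coordinate can be decreased. Any solution can be made minimal by decreasing its coordinates one at a time.

**Lemma 3.** *A minimal solution of $(\mathrm P_\tau)$ is reduced. So is any $\tau$-orientation with $y_v\le\tau$ for all $v$.*

*Proof.* The second claim follows from (2). For the first, write $x(u\to v)$ for the total on arcs from $u$ to $v$. Suppose $u\ne r$ and $\bar x(u,v)>y_u$. Then

$$x(u\to v)>y_u-x(v\to u)\ge0 .$$

By minimality, some arc from $u$ to $v$ enters a dependent set $S\subseteq V-\{r\}$ with $\rho(S)=\tau$. The set $S\cup\{u\}$ is also dependent, yet

$$\rho(S\cup\{u\})\le\tau-x(u\to v)+y_u-x(v\to u)<\tau,$$

a contradiction. □

**Lemma 4.** *Given a $\tau$-orientation and any $\tilde\gamma$ with $0\le\tilde\gamma\le y$ and $\tilde\gamma(V)=\tau$, there is a $\tau$-orientation $(\tilde x,\tilde\gamma)$ with the same loads and the same $y$.*

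*Proof.* By (1), dependent sets satisfy $\bar x(E[S])\le y(S)-\tau\le (y-\tilde\gamma)(S)$, with equality throughout for $S=V$. Other sets have $\bar x(E[S])=0$. Apply (B) with $t=y-\tilde\gamma$. By (1), $\rho$ is unchanged. □

Both algorithms start from a reduced $2k$-orientation and put

$$H=\{v:y_v\ge k\}.$$

This is a vertex cover by (2), and it contains the root if there is one.

For an edge $e$ joining a light vertex $u$ to $v$, let $\alpha_e$ be the value of its arc into $u$. Its arc out of $u$ then has value $\bar x_e-\alpha_e$. Define

$$\sigma_e=\frac{k}{2k-y_u+\bar x(u,v)},\qquad \kappa_e=\sigma_e(\bar x_e-\alpha_e),\qquad K_u=\kappa(\delta(u)).$$

Here $\kappa_e$ is the part of the outgoing arc that will keep its direction. Reducedness and (2) give

$$\max\{1/2,\;k/y_v\}\le\sigma_e\le1 .\tag{4}$$

Figure 2 shows the two algorithms. The vectors $w$ and $z$ used by $k$TC are constructed in the next section.

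> **Algorithm PACK**
> 1. If a root is prescribed, take a minimal solution of $(\mathrm P_{2k})$. Otherwise take a $2k$-orientation and increase $x$ until all loads are 1. If now $y_r\ge2k$ for some $r$, use instead a minimal solution of $(\mathrm P_{2k})$ with root $r$, which exists by Lemma 4.
> 2. Set $m_u=\min\{k,\lceil\deg_G(u)/2\rceil\}$ for each light $u$.
> 3. Find any basis, and output the trees of Lemma 1.
>
> **Algorithm $k$TC**
> 1. Take a minimal optimal solution of $(\mathrm P_k)$. Replace each edge by two copies with the same cost and arc values. This gives a reduced $2k$-orientation of the doubled graph, in which the remaining steps take place.
> 2. For each light $u$, put $s_u=\bar x(\delta(u))-K_u$ and $j=\lfloor s_u\rfloor$. Assign a type and a quota:
>    * (a) if $j\ge k$, set $m_u=k$;
>    * (b) if $\max\{1,K_u\}\le j<k$, set $m_u=j$;
>    * (c) otherwise, set $m_u=j+1$.
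> 3. Compute the vector $w$ of Lemma 9 and a fractional basis $z\le w$.
> 4. For a basis $F$, let $U(F)$ be the set of type (c) vertices with $\deg_F(u)<2m_u$. Among the bases with $\lfloor z(\delta(u))\rfloor\le\deg_F(u)\le\lceil z(\delta(u))\rceil$ for all light $u$, find one minimizing $l(F)-p(U(F))$.
> 5. Apply Lemma 1 to $F$, call TRIM($u$) for each $u\in U(F)$, and output the trees.

Figure 2: Algorithms for packing tree covers, without and with costs

## 3 Fractional Basis and its Feasibility

In this section we show that the quotas of Fig. 2 admit the required bases.

An *$H$-partition* is a family $\mathcal S=\{S_1,\dots,S_q\}$ of vertex sets whose intersections with $H$ are nonempty and partition $H$. A light vertex may belong to any number of the sets. The edge sets $E[S_i]$ are nevertheless disjoint, since every edge has a heavy end. For $w\in[0,1]^E$ put

$$\Phi_w(\mathcal S)=\sum_i\bigl(m(S_i)-k\bigr)+w\Bigl(E-\bigcup_iE[S_i]\Bigr).$$

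**Lemma 5.** *If $\Phi_w(\mathcal S)\ge m(V)-k$ for every $H$-partition $\mathcal S$, then a fractional basis $z\le w$ can be found in polynomial time.*

*Proof.* Starting from $z=0$, raise each coordinate in turn as far as (3) and $z\le w$ permit. Call a set meeting $H$ *tight* if (3) holds for it with equality.

Every heavy singleton is tight. Since $z(E[\cdot])$ is supermodular, two tight sets that share a heavy vertex have a tight union. So the maximal tight sets form an $H$-partition $\mathcal S$. Every edge with $z_e<w_e$ lies inside one of them. Hence $z(E)=\Phi_w(\mathcal S)\ge m(V)-k$, and (3) for $S=V$ gives equality. □

A *turning* of a reduced $2k$-orientation $(x,\gamma)$ is a pair $(x',\gamma')$ with $\bar x'\le1$, obtained by making the following changes at each light vertex $u$ and no others:

* the arc of $e\in\delta(u)$ leaving $u$ gets the value $\kappa_e$;
* the arc of $e$ entering $u$ gets a value $\alpha'_e\ge\alpha_e/2$;
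* $\gamma'_u$ lies in $[\gamma_u/2,\gamma_u]$, and $\alpha'(\delta(u))+\gamma'_u=m_u$.

**Lemma 6.** *Let $(x',\gamma')$ be a turning with $\bar x'\le w$. If some member of an $H$-partition $\mathcal S$ contains the support of $\gamma$, then $\Phi_w(\mathcal S)\ge m(V)-k$.*

*Proof.* Define $\rho'$ and $y'$ from $(x',\gamma')$. We first check that $\rho'(S)\ge k$ whenever $S$ contains a heavy vertex $v$.

If $S$ is dependent, then $\rho'(S)\ge\rho(S)/2\ge k$, because every coordinate retains at least half its value. Otherwise $\rho'(S)=y'(S)\ge y'_v$. By (4), every term of $y_v$ retains at least the fraction $k/y_v$ of its value, so $y'_v\ge k$.

Since $\Phi_w$ is nondecreasing in $w$, we may take $w=\bar x'$. The vector $m-y'$ vanishes on $L$, so $\sum_i(m-y')(S_i)=(m-y')(V)$. Using (1) for $(x',\gamma')$, we obtain

$$
\begin{aligned}
\Phi_w(\mathcal S)&=w(E)+\sum_i\bigl(m(S_i)-k-w(E[S_i])\bigr)\\
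&=y'(V)-\gamma'(V)+\sum_i(m-y')(S_i)+\sum_i\bigl(\rho'(S_i)-k\bigr)\\
&=m(V)-\gamma'(V)+\sum_i\bigl(\rho'(S_i)-k\bigr).
\end{aligned}
$$

Every term of the last sum is nonnegative. The member containing the support of $\gamma$ contributes at least $\gamma'(V)-k$. □

We now construct the turnings, beginning with PACK.

**Lemma 7.** *With the quotas of* PACK, *every reduced $2k$-orientation has a turning.*

*Proof.* Fix a light $u$, and write $a=y_u$ and $n=\deg_G(u)$. We may choose each $\alpha'_e$ anywhere in $[\alpha_e/2,\,1-\kappa_e]$. So it suffices to prove

$$a/2\le m_u\le n-K_u+\gamma_u .$$

The set $V-\{u\}$ is dependent. Its constraint says that $\gamma_u$ is at most the total on arcs leaving $u$, so $a\le n$. Together with $a<k$, this gives the first inequality.

For the second, let $t=\min\{1,a\}$ and $\sigma=k/(2k-a+t)$, so that $1/2\le\sigma\le1$. Reducedness gives $\bar x_e\le t$ on $\delta(u)$. Hence

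$$\kappa_e\le\frac{k(\bar x_e-\alpha_e)}{2k-a+\bar x_e}\le\sigma(t-\alpha_e),$$

as the middle expression increases with $\bar x_e$. Summing and using $\alpha(\delta(u))=a-\gamma_u$, we get

$$n-K_u+\gamma_u\ge n-\sigma(nt-a).$$

If $a\le1$, the right side is $n-a(n-1)/2\ge(n+1)/2$. If $a>1$, it is an affine function of $n$ with slope in $[0,1/2]$ and value $k+1$ at $n=2k+1$. It is therefore at least $\min\{k+1,(n+1)/2\}$. In both cases it is at least $m_u$. □

Without a root, Lemma 6 will handle the $H$-partitions that have a dependent member. The others need the following count.

**Lemma 8.** *Suppose a $2k$-orientation has all loads equal to 1 and $y_v<2k$ for all $v$. Then the quotas of* PACK *satisfy $|E|\ge m(V)-k$.*

*Proof.* Since $|E|=y(V)-2k$, we must show that $\Delta:=y(V)-m(V)\ge k$.

**Case $L=\emptyset$.** Every pair of distinct vertices, adjacent or not, satisfies $(y_u-k)+(y_v-k)\ge\bar x(u,v)$. Summing over all pairs gives

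$$(|V|-1)\Delta\ge|E|=\Delta+k(|V|-2).$$

As $|V|\ge3$, it follows that $\Delta\ge k$.

**Case $L\ne\emptyset$.** By (2), every $y_u$ exceeds 1, so $k\ge2$. For $1\le t\le k$ define

$$\theta(t)=\frac{k-t}{2k-1-t}.$$

This function is nonincreasing, takes values in $[0,1/2]$, and satisfies

$$(1-\theta(t))(2k-t)=k-\theta(t).\tag{5}$$

For a light vertex $u$ of degree $n$ we have

$$m_u\le y_u+\theta(y_u)(n-y_u).\tag{6}$$

Indeed, the right side is affine in $n$, with slope in $[0,1/2]$ and value $k$ at $n=2k-1$.

Let $u_0$ minimize $y$, put $a=y_{u_0}$, and let $v_0$ be a neighbor of $u_0$. By (2) and Lemma 4, we may assume that $\gamma_{u_0}=a$ and $\gamma_{v_0}=2k-a$. Every edge at $u_0$ is then directed entirely away from $u_0$. The arcs leaving any other light vertex $u$ have total value $\deg_G(u)-y_u$.

Charge each heavy vertex $v$ the amount $c_v=\sum_{u\in L-\{u_0\}}\theta(y_u)\,x(u\to v)$. By (6),

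$$\Delta\ge a-m_{u_0}+\sum_{v\in H}(y_v-k-c_v).\tag{7}$$

Each term of this sum is nonnegative. This is clear if $v$ has no light neighbor. Otherwise, let $t$ be the least value of $y$ among its light neighbors. Then $c_v\le\theta(t)y_v$ and $y_v\ge2k-t+1$, so (5) gives $y_v-k-c_v\ge1-2\theta(t)\ge0$.

The neighbors of $u_0$ contribute more. Write $\theta=\theta(a)$, and suppose $\mu\ge1$ edges join $v$ to $u_0$. Then $c_v\le\theta(y_v-\gamma_v-\mu)$ and $y_v\ge2k-a+\mu$. By (5),

$$y_v-k-c_v\ge\mu-\theta+\theta\gamma_v\ge(1-\theta)\mu+\theta\gamma_v .$$

Let $n_0=\deg_G(u_0)$. Substituting in (7) and using (5) once more,

$$\Delta\ge a-m_{u_0}+(1-\theta)n_0+\theta(2k-a)=k+(1-\theta)n_0+\theta-m_{u_0}.$$

Finally, $(1-\theta)n_0+\theta\ge(n_0+1)/2\ge m_{u_0}$, so $\Delta\ge k$. □

With costs, unused capacity is no longer free. For a vertex $u$ of type (c), put $\varepsilon_u=m_u-s_u\in(0,1]$. This is the amount of extra load that we must buy at $u$. The next lemma shows that there is room for it on the $m_u$ cheapest edges.

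**Lemma 9.** *With the quotas of $k$*TC, *one can compute a turning in the doubled graph whose load vector $w$ satisfies:*

1. *$w(\delta(u))\le2m_u$ for $u$ of type* (b);
2. *$w(\delta(u))\le2m_u-\varepsilon_u$ for $u$ of type* (c);
3. *$l^Tw\le l^T\bar x+\sum_{u\text{ of type (c)}}\varepsilon_up_u$.*

*Proof.* Fix a light $u$ and drop the subscript $u$. Write $a=y_u$, $d=\bar x(\delta(u))$ and $\sigma_0=k/(2k-a)$. Since $\gamma_u=0$, we have $\alpha(\delta(u))=a$, and hence $K\le\sigma_0(d-a)$. Equivalently,

$$s=d-K\ge a+\frac{k-a}{k}K .$$

In particular $s\ge a$. If $s<k$, this inequality forces $K<k$, and so

$$s\ge K+a(1-K/k)\ge K.\tag{8}$$

Note that any turning has $w(\delta(u))=m+K$.

**Case $u$ has type (a) or (b).** Here $a/2\le m\le s$. For type (a) the first inequality holds because $a<k$, and for type (b) because $a\le s<m+1\le2m$. Choose values $\alpha'_e\in[\alpha_e/2,\,\bar x_e-\kappa_e]$ with sum $m$. No load increases. For type (b) we have $K\le m$, which gives statement 1.

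**Case $u$ has type (c).** Now $s<m\le k$, and either $m=1$ or $K>m-1$. In either case $u$ has at least $m$ edges. Let $P$ consist of the $m$ cheapest. We claim that

$$\bar x(P)\le s .\tag{9}$$

Granting (9), the unused capacity on $P$ is at least $m-s=\varepsilon$. Set $\alpha'_e=\bar x_e-\kappa_e$ on $\delta(u)$, and then add a total of $\varepsilon$ to these values on $P$, keeping all loads at most 1. The values now sum to $m$, and the cost has risen by at most $\varepsilon p_u$. By (8), $m+K\le m+s=2m-\varepsilon$. This gives statements 2 and 3.

It remains to prove (9). If $m=1$, reducedness gives $\bar x(P)\le a\le s$. So assume that $2\le m\le k$ and $K>m-1$.

Each edge $e$ from $u$ to $v$ has a twin with the same load, so $2\bar x_e\le\bar x(u,v)\le a$. Put $t=\min\{1,a/2\}$ and $\sigma_1=k/(2k-a+2t)\le\sigma_0$. Then $\bar x_e\le t$, and for $e\in P$ we use

$$\kappa_e\le\frac{k(\bar x_e-\alpha_e)}{2k-a+2\bar x_e}\le\sigma_1(t-\alpha_e).$$

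For the other edges at $u$ we use $\kappa_e\le\sigma_0(\bar x_e-\alpha_e)\le\sigma_0\bar x_e-\sigma_1\alpha_e$. Summing,

$$K\le\sigma_1(mt-a)+\sigma_0\bigl(d-\bar x(P)\bigr).\tag{10}$$

We next show that

$$\sigma_1(mt-a)\le(1-\sigma_0)(m-1).\tag{11}$$

Both sides are affine in $m$, and the inequality holds at $m=1$. So it suffices to check $m=k$, where the right side is $(k-1)(k-a)/(2k-a)$.

* If $a\ge2$, then $t=1$. After division by $k-a$, the inequality reads $k(2k-a)\le(k-1)(2k-a+2)$, which is equivalent to $a\ge2$.
* If $a<2$, the left side is $a(k-2)/4\le(k-2)/2$. The right side decreases in $a$ and equals $(k-2)/2$ at $a=2$.

From (10), (11) and $m-1<K$ we obtain $\sigma_0K\le\sigma_0(d-\bar x(P))$. This is (9). □

## 4 Approximation Ratio

We can now combine the lemmas. Every step in Fig. 2 takes polynomial time by Sect. 1.1, results (A)–(C) and Lemma 5, except possibly Step 4 of $k$TC, which is treated below.

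**Theorem 10.** *If $G$ has a $\tau$-orientation, then $\lfloor\tau/2\rfloor$ edge-disjoint tree covers can be found in polynomial time. If the orientation is rooted at $r$, they can be taken to be $r$-tree covers. Consequently, if $G$ has $\nu$ edge-disjoint tree covers (or $r$-tree covers), at least $\lfloor\nu/2\rfloor$ can be found.*

*Proof.* Let $k=\lfloor\tau/2\rfloor$, which we may assume is positive. Scaling down gives a $2k$-orientation, so PACK can be run. The orientation chosen in its Step 1 is reduced by Lemma 3.

With the quotas of PACK, every basis is balanced. By Lemmas 1 and 5, it thus suffices to show that $\Phi_w(\mathcal S)\ge m(V)-k$ for the all-ones vector $w$ and every $H$-partition $\mathcal S$.

If the chosen orientation is rooted, its root is heavy and lies in a member of $\mathcal S$. Lemmas 6 and 7 give the bound.

Otherwise all loads are 1 and all $y_v<2k$. Suppose some $S_i$ is dependent. Then $y(S_i)\ge2k$, so Lemma 4 moves the support of $\gamma$ into $S_i$. This preserves $H$, the quotas and reducedness, and Lemmas 6 and 7 apply again. If no $S_i$ is dependent, then $\Phi_w(\mathcal S)\ge|E|\ge m(V)-k$ by Lemma 8.

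For the last statement, use the largest feasible $\tau$, which is at least $\nu$. □

**Theorem 11.** *If $(\mathrm P_k)$ is feasible, Algorithm $k$*TC *finds in polynomial time $k$ $r$-tree covers such that each edge lies in at most two of them and their total cost is at most twice the optimum of $(\mathrm P_k)$. In particular, their cost is at most twice that of any $k$ edge-disjoint $r$-tree covers.*

*Proof.* We work in the doubled graph, where $l^T\bar x$ is twice the optimum of $(\mathrm P_k)$. The root lies in a member of every $H$-partition. So Lemmas 9, 6 and 5 provide the fractional basis $z\le w$ of Step 3.

The degree bounds of Step 4 concern disjoint edge sets. Hence the sets of $m(V)-k$ edges that satisfy them are the bases of a generalized partition matroid, whose base polytope contains $z$. By (A), $z$ is the expected incidence vector of a random basis $F$ satisfying those bounds. Every basis satisfying them is balanced, by statements 1 and 2 of Lemma 9.

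Let $u$ have type (c). If $z(\delta(u))\le2m_u-1$, then $u\in U(F)$ always. Otherwise $\deg_F(u)\in\{2m_u-1,2m_u\}$, and the indicator of $u\in U(F)$ equals $2m_u-\deg_F(u)$. Its expectation is $2m_u-z(\delta(u))\ge\varepsilon_u$. In both cases $\Pr[u\in U(F)]\ge\varepsilon_u$, and therefore

$$\mathbb E\bigl[l(F)-p(U(F))\bigr]\le l^Tw-\sum_{u\text{ of type (c)}}\varepsilon_up_u\le l^T\bar x .$$

The same description of the indicators shows that the objective of Step 4 is affine in the incidence vector of $F$. So Step 4 is a weighted matroid intersection problem, and its solution has value at most $l^T\bar x$.

Calls to TRIM at different light vertices change disjoint edge sets. By Lemmas 1 and 2, Step 5 thus returns $k$ edge-disjoint trees containing $H$, of total cost at most $l(F)-p(U(F))$. No tree contains both copies of an edge. Identifying the copies gives $k$ $r$-tree covers of $G$ that use each edge at most twice. □

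**Corollary 12.** *Let $R$ be a set of at least two terminals such that $V-R$ is independent. If $G$ has $\nu$ edge-disjoint trees containing $R$, then $\lfloor\nu/2\rfloor$ such trees can be found in polynomial time.*

*Proof.* Attach a new pendant edge to each terminal, and choose $r\in R$. A tree through $r$ is a tree cover of the new graph exactly when it contains $R$. Apply Theorem 10 and discard the pendant edges. □

**Corollary 13.** *Suppose $|E|\ge2k$ and every partition of $V$ into two dependent sets is crossed by at least $4k$ edges. Then $G$ has $k$ edge-disjoint tree covers. Consequently, every $4k$-connected line graph has $k$ disjoint connected dominating sets.*

*Proof.* Give every arc the value $1/2$, and put $\gamma_v=k\deg_G(v)/|E|$. Then $\gamma(V)=2k$ and $\gamma_v\le\deg_G(v)/2$.

Let $S$ be dependent. If $V-S$ is also dependent, then $x(\delta^-(S))\ge2k$ by assumption. Otherwise

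$$x(\delta^-(S))=\sum_{v\notin S}\deg_G(v)/2\ge\gamma(V-S),$$

and again $\rho(S)\ge2k$. So Theorem 10 applies.

Now suppose the line graph of $G$ is $4k$-connected. If one vertex of $G$ meets all edges, the line graph is complete and the claim is trivial. Otherwise the hypotheses above hold, because $|E|>4k$ and the edges crossing a partition into two dependent sets form a vertex cut of the line graph. The edges of a tree cover form a connected dominating set of the line graph. □

For $k\ge4$, the connectivity $4k$ cannot be lowered to $4k-8$. As noted in [13], the line graph of $K_n$ has connectivity $2n-4$, and each of its connected dominating sets has at least $n-2$ elements. For $n=2k-2$ we have $\binom n2/(n-2)<k$.

**Proposition 14.** (i) *For every $\epsilon>0$ there are graphs with a rooted $\tau$-orientation, for arbitrarily large $\tau$, that have fewer than $(1/2+\epsilon)\tau$ edge-disjoint tree covers.* (ii) *Unless $P=NP$, no polynomial time algorithm finds $k$ edge-disjoint $r$-tree covers whenever they exist, with $k$ part of the input.*

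*Proof.* Let $Q$ be a simple graph with $n$ vertices and at least one edge. Form $G$ by joining a new root $r$ to each vertex of $Q$ by $b$ parallel edges. Directing these edges away from $r$ gives a rooted $2b$-orientation.

(i) Take $Q=K_n$ and $b=n^2$. Every tree cover has at least $n-1$ edges, so at most $bn/(n-1)+n/2=(1+o(1))b$ of them are edge-disjoint.

(ii) Let $\chi\in[2,n]$ be the fractional chromatic number of $Q$. Consider weights of total $W>b$ on the vertex covers of $Q$, with weight at most $b$ at each vertex. Passing to complements shows that such weights exist exactly when $W\ge\chi(W-b)$. So the largest total is $W^*=b\chi/(\chi-1)$.

Let $\nu$ be the maximum number of edge-disjoint $r$-tree covers of $G$. In any packing, at most $n^2$ trees use an edge of $Q$. The others are stars whose leaves form vertex covers of $Q$, so $\nu\le W^*+n^2$. Rounding down a basic optimal weighting gives $\nu\ge W^*-n$.

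For $b=n^4$, the number $\nu/b-1$ is thus within $1/n^2$ of $1/(\chi-1)$, and so determines $\chi$ up to a constant factor. An algorithm as in (ii) would compute $\nu$, and by [18] it would estimate the chromatic number within a factor $O(\log n)$. This is $NP$-hard [19]. □

## 5 Final Remarks

The factor 2 that the bidirected relaxation loses on one tree cover is also what it loses on an integral packing, apart from rounding down. In Theorem 11, the cost ratio cannot be improved without improving vertex cover, and the second use of an edge cannot be avoided unless $P=NP$.

For packing, we have shown that the constant $1/2$ is optimal relative to the relaxation, but we have not proved a matching hardness result. By the construction in Proposition 14, a better constant would distinguish graphs with fractional chromatic number at most $2+\epsilon$ from those where it is at least $1/\epsilon$, for some fixed $\epsilon>0$.

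Several questions remain. Does a $(2k-1)$-orientation already give $k$ edge-disjoint tree covers? Does every solution $x$ of $(\mathrm P_{2k})$ give $k$ edge-disjoint $r$-tree covers of total cost at most $l^T\bar x$? Our proof gives this when the edges come in twins with equal arc values, which is used only for inequality (9). We also do not know whether Theorem 11 holds without a common root. Finally, our algorithms solve a linear program, and it would be interesting to make them combinatorial, as the algorithm of [10] is for one tree.
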